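# How Many Documents Does It Take to Match Two SAE Latents?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sparse autoencoders (SAEs) can be compared through an entropic transport plan estimated from $N$ documents. The known finite-sample bound for this plan decays as $N^{-1/4}$, whereas central limit theorems at fixed width and regularization give $N^{-1/2}$. We show that the fourth root is unavoidable for wide dictionaries. Consider width $K$, documents of bounded energy, and regularization $\varepsilon$ with $\log(KN)\lesssim1/\varepsilon\lesssim K$. For $N\gtrsim K\varepsilon^{-2}\log^3K$, the minimax $\ell_1$ error of the plan is, up to logarithmic factors,
$$\min\Big\{\big(K/(\varepsilon^2N)\big)^{1/4},\;K^{3/2}N^{-1/2}\Big\}.$$
The minimax error of its transport cost is $\varepsilon$ times this rate, which can exceed the error for the unregularized cost by a power of $N$. If also $1/\varepsilon\le\sqrt K$ and all weights are of order $1/K$, estimating the fraction that one prescribed latent sends to another, to small constant accuracy, takes $K^3$ documents in the worst case, up to a logarithm. As $K$ grows and $\varepsilon$ shrinks, Wald and unstudentized bootstrap intervals for this fraction can have coverage tending to zero. The lower bounds use explicitly constructed SAEs, not trained ones.

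## 1 Introduction

Suvorikova, Latypov, Trukhan and Dorn [1] compare two SAEs by coupling their normalized activation energies. The resulting plan gives a discrepancy between the dictionaries and the fraction of each latent's mass that goes to each counterpart. They prove central limit theorems for these quantities at fixed width and regularization. They also prove a finite-sample bound of order $N^{-1/4}$, and report that it is uninformative in their calibration experiment.

The fourth root could be an artifact of their use of Pinsker's inequality. One might also expect a fraction to be easy to estimate once the two latents involved have fired many times. We show that both expectations fail in the worst case. Small imbalances at many latents can all push mass in the same direction, and the marginal constraints can carry that mass to distant parts of the plan.

**Our contributions.** Write $\sigma=\sqrt{K/N}$.

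- **A sharper upper bound.** For documents of bounded energy and $1\le1/\varepsilon\le K$, the plug-in plan has error $O(\min\{\sqrt{\sigma/\varepsilon},K\sigma\})$, whatever the smallest latent energy (Section 2).
- **Matching lower bounds.** For $\log(KN)\lesssim1/\varepsilon\lesssim K$ and $N\gtrsim K\varepsilon^{-2}\log^3K$, no estimator improves this rate by more than a factor $O(\sqrt{\log K})$, even for one scalar fraction between groups of latents. We also determine the rate for the discrepancy, up to logarithms (Section 3.1).
- **A cubic sample size for one pair.** For $1/\varepsilon\gtrsim\log(KN)$, estimating one prescribed fraction to small constant accuracy can require order $K^3/\log K$ documents (Section 3.2).
- **Failure of plug-in intervals.** We give sequences with growing width and shrinking regularization on which two standard intervals have vanishing coverage, although every document type is seen many times (Section 4).

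### 1.1 Related Work

**Statistics of entropic transport.** Limit laws on fixed finite spaces appear in [2], and parametric rates at fixed regularization in [3]. The closest lower bounds are those of Leung, Okada and Wong [4]. They determine minimax rates on a cube of fixed dimension for the entropic objective, and for the coupling density in squared Hellinger loss. Their hard instances consist of isolated pairs of points. With $K$ points, those plans differ in $\ell_1$ by order $\sqrt{K/N}$, up to logarithms, and we know of no earlier minimax $\ell_1$ lower bound above that order. *Our instances connect the pairs, which amplifies the error by a polynomial factor.* The Gibbs comparison at the end of our Lemma 3 is their inequality (3.9).

**Stability of plans.** Eckstein and Nutz [5] prove a square-root stability bound in the marginals, and Lemma 1 repeats their shadow argument. Malavolta et al. [6] use a long cycle to show that matrix scaling can be very sensitive to the input matrix. *We show that the square root is attained at the scale of sampling error, against every estimator.*

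**Nonsmooth functionals.** Moment matching for sums of absolute values goes back to [7, 8] and is also used in [4]. The reweighting in Lemma 4 follows [9]. *Our contribution is a transport problem whose plan computes such a sum and magnifies it.*

## 2 Transport Comparisons and Upper Bounds

### 2.1 Document Sampling and Assumptions

We use the model of [1, Section 4]. Two fixed SAEs have at most $K\ge2$ latents each, with nonnegative activations $h_j$ and $h'_k$. For a document $X$, let $U_j$, $V_k$ and $W_{jk}$ be the averages of $h_j^2$, $(h'_k)^2$ and $h_jh'_k$ over its positions. Their means are $u_j>0$, $v_k>0$ and $w_{jk}$. The weights are $a=u/\sum_ju_j$ and $b=v/\sum_kv_k$.

The cost is $c=2-2\rho$. In *activation geometry*, $\rho_{jk}=w_{jk}/\sqrt{u_jv_k}$. In *decoder geometry*, $\rho_{jk}$ is the known inner product of two unit decoders. The plan $P$ minimizes
$$\Phi(Q)=\langle c,Q\rangle+\varepsilon\,\mathrm{KL}(Q\|a\otimes b)$$
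over the set $\Pi(a,b)$ of couplings. We study
$$D_\varepsilon=\langle c,P\rangle,\qquad S_\varepsilon=\Phi(P),\qquad \theta_{I,J}=\frac{P(I\times J)}{a(I)},\qquad T_{jk}=\frac{P_{jk}}{a_j},$$
and the unregularized optimal cost $D_0$. Hats denote plug-in estimates from $N$ i.i.d. documents. We set $0/0=0$ in similarities and fractions, and use uniform weights if all empirical energies of an SAE vanish.

**Assumption 1 (Bounded document energy).** Almost surely, $\sum_jU_j\le B\sum_ju_j$ and $\sum_kV_k\le B\sum_kv_k$.

### 2.2 Error of the Plug-in Estimator

Define
$$\omega(s)=\min\{\sqrt{s/\varepsilon},\,Ks\}.$$
Throughout, $c_0$, $C$, $C_0$ and the implied constants are positive and absolute.

**Theorem 1 (Upper bounds).** *Under Assumption 1, let $1\le1/\varepsilon\le K$ and $\sigma_B=\sqrt{BK/N}$. In either geometry,*
$$\mathbb E\|\hat P-P\|_1\le16\,\omega(\sigma_B),\qquad \mathbb E|\hat\theta_{I,J}-\theta_{I,J}|\le\frac{16\,\omega(\sigma_B)}{a(I)},$$
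$$\mathbb E|\hat T_{jk}-T_{jk}|\le\frac{4\sigma_B}{a_j}+\frac{6\sigma_B}{\varepsilon\sqrt{a_j}},$$
$$\mathbb E|\hat D_\varepsilon-D_\varepsilon|\le14\sigma_B+C\varepsilon\,\omega(\sigma_B)\log(KN).$$
*The expected errors of $\hat S_\varepsilon$ and $\hat D_0$ are at most $14\sigma_B$.*

Appendix A gives the proof. For energies of order $1/K$ and moment errors of order $N^{-1/2}$, the bound of [1, Theorem 6] is at best of order $(K^2/(\varepsilon^2N))^{1/4}$. Under Assumption 1, Theorem 1 saves a factor $K$ in the sample size.

## 3 Minimax Lower Bounds

**Definition 1 (Regular families).** A *regular family* consists of two fixed SAEs with at most $K$ latents each and a set of document distributions such that:

- Assumption 1 holds with $B=1$;
- each SAE has at most one active latent at each position;
- every weight lies in $[1/(3K),\,9/K]$.

An error $r$ is *unavoidable* for a quantity if every estimator has error at least $r$, with probability at least $0.4$, under some distribution in the family. The estimator may know the family.

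For a sufficiently large constant $C_0$, we use the conditions
$$K\ge C_0,\qquad 1/\varepsilon\ge C_0\log(KN),\tag{1}$$
$$K\ge C_0/\varepsilon,\qquad N\ge C_0K\varepsilon^{-2}\log^3K.\tag{2}$$
Put $\tau=\sqrt{K/(N\log K)}$. Theorems 2–4 hold in both geometries. In decoder geometry, the decoders can be taken in dimension $O(\log K)$.

### 3.1 Plans, Group Fractions, and Costs

**Theorem 2 (The fourth root is unavoidable).** *Under (1) and (2), there are a regular family and fixed sets $I,J$ with $a(I)\ge1/4$ such that:*

- *error $c_0\,\omega(\tau)$ is unavoidable for $\theta_{I,J}$, and for $P$ in $\ell_1$;*
- *error $c_0\,\varepsilon\,\omega(\tau)$ is unavoidable for $D_\varepsilon$.*

For $N\le\varepsilon^2K^5$, we have $\omega(\sigma)=(K/(\varepsilon^2N))^{1/4}$. Theorems 1 and 2 therefore identify the exponents of $K$, $\varepsilon$ and $N$ in this range.

The quantity $D_\varepsilon$ is also called the sharp Sinkhorn cost [10]. Under (1) and (2) it can be much harder to estimate than $D_0$, so regularization can slow estimation down.

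### 3.2 A Single Pair of Latents

**Theorem 3 (Cubic sample size).** *Under (1), there are a regular family and a fixed pair $(j,k)$ for which error*
$$c_0\min\Big\{1,\ \frac{K^{3/2}}{\sqrt{N\log K}}\Big\}$$
*is unavoidable for $T_{jk}$.*

If $1/\varepsilon\le\sqrt K$ and $a_j\ge1/(3K)$, Theorem 1 gives error $O(K^{3/2}/\sqrt N)$ for fixed $B$. Thus order $K^3$ documents suffice for small constant accuracy, and order $K^3/\log K$ are necessary. The hard family can be chosen so that the energies of $j$ and $k$, and their similarity, are known exactly.

| Quantity | Minimax error | $K\asymp N^{1/4}$, $\varepsilon=1/(2C_0\log N)$ |
|---|---|---|
| $D_0$ and $S_\varepsilon$ | at most $\sigma$ | at most $N^{-3/8}$ |
| $D_\varepsilon$ | $\varepsilon\,\omega(\sigma)$ | $N^{-3/16}$ |
| $P$, and $\theta_{I,J}$ with $a(I)\ge1/4$ | $\omega(\sigma)$ | $N^{-3/16}$ |
| $T_{jk}$ with $a_j\ge1/(3K)$ | $\min\{1,K\sigma\}$ | $N^{-1/8}$ |

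*Table 1. Rates up to logarithmic factors, for fixed $B$, under (1) and (2). The last row also assumes $1/\varepsilon\le\sqrt K$.*

### 3.3 The Mechanism

Appendix B proves both theorems with one construction. A *switch* is a group of four latents with an unknown imbalance $t_i$. Whatever the sign of $t_i$, the plan sends mass proportional to $|t_i|$ from a fixed entry to a fixed exit. Imbalances of size $\tau$ are nearly invisible in the sample, and their effects do not cancel.

For Theorem 3, a binary tree collects the flows from order $K$ switches onto one entry of the plan. For Theorem 2, the flows travel along paths of length $L$, which multiplies their $\ell_1$ effect by $L$. The logarithmic scaling factors drift by about $L^2\tau$ along a path, and the plan stays on the paths while this drift is a small multiple of $1/\varepsilon$. Taking $L\asymp(\varepsilon\tau)^{-1/2}$ gives error $\sqrt{\tau/\varepsilon}$.

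## 4 Bias and Coverage of Plug-in Inference

For the estimator of [1], the logarithmic gap disappears for plans and group fractions, and the error has a definite sign.

**Theorem 4 (Plug-in error and intervals).**

*(a) Under (1) and (2), there are a distribution in a regular family and sets $I,J$ with $a(I)\ge1/4$ such that $\hat\theta_{I,J}-\theta_{I,J}\ge c_0\,\omega(\sigma)$ with probability at least $1-C/K$.*

*(b) Let $N\to\infty$ and let $K,\varepsilon$ satisfy (1), $K^3/N\to0$ and $\varepsilon\sqrt K\to\infty$. There are distributions in regular families, and pairs $(j,k)$, for which both of the following intervals for $T_{jk}$ have coverage tending to zero at every fixed level $1-\alpha\in(0,1)$:*

- *the Wald interval of [1, Theorem 1];*
- *the interval $\hat T_{jk}\pm q^*$, where $q^*$ is the $(1-\alpha)$-quantile of $|\hat T^*_{jk}-\hat T_{jk}|$ under the document bootstrap.*

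Appendix C gives the proof. The second interval is the simultaneous band of [1, Corollary 6] with one coordinate. The failure example in [1, Proposition 11] relies on a document type that is absent from the sample. In part (b), every type has expected count at least $2N/K\gg K^2$.

## 5 Discussion

The lower bounds concern small regularization, which is necessary for matching individual latents. In activation geometry the Gibbs form gives $P_{jk}P_{j'k'}\le e^{4/\varepsilon}P_{jk'}P_{j'k}$. Summing over $j'$ and $k'$ yields $T_{jk}\le e^{4/\varepsilon}b_k$. When weights are of order $1/K$, a fraction can therefore be of constant size only if $1/\varepsilon\gtrsim\log K$. For $N$ polynomial in $K$, this is condition (1) up to its constant.

The results are consistent with the limit theorems of [1], which fix $K$ and $\varepsilon$. They show that those theorems cannot hold uniformly in the regime above. They also suggest reporting $S_\varepsilon$ or $D_0$ next to $D_\varepsilon$, since both retain the rate $\sqrt{K/N}$.

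Our constants are large, and the experiments of [1] lie outside (1). The hard SAEs satisfy the assumptions used there for inference, but we do not claim that training produces them. The exact logarithmic factors in the minimax rates remain open.

## References

[1] A. Suvorikova, I. Latypov, A. Trukhan, Y. Dorn. When are two SAE latents the same feature? arXiv:2611.05655, 2026.

[2] M. Klatt, C. Tameling, A. Munk. Empirical regularized optimal transport: statistical theory and applications. *SIAM J. Math. Data Sci.*, 2020.

[3] P. Rigollet, A. J. Stromme. On the sample complexity of entropic optimal transport. arXiv:2206.13472, 2022.

[4] P. K. Leung, R. Okada, S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049, 2026.

[5] S. Eckstein, M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.

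[6] G. Malavolta, H. Nieuwboer, A. Ramachandran, M. Walter. Robustness of hidden-variable theories and matrix scaling. arXiv:2609.14519, 2026.

[7] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

[8] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[9] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

[10] G. Luise, A. Rudi, M. Pontil, C. Ciliberto. Differential properties of Sinkhorn approximation for learning with Wasserstein distance. *NeurIPS*, 2018.

## Appendix A. Upper Bounds (Section 2)

On the supports of its marginals, the plan has the Gibbs form $P_{jk}=\exp(f_j+g_k+2\rho_{jk}/\varepsilon)$. Hence $\Phi(Q)-S_\varepsilon=\varepsilon\,\mathrm{KL}(Q\|P)$ for $Q\in\Pi(a,b)$. Primes refer to a perturbed problem.

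**Lemma 1 (Changing the marginals).** *Fix $\rho$ with $|\rho_{jk}|\le1$, and let $\eta=\|a'-a\|_1+\|b'-b\|_1$. The optimal value changes by at most $2\eta$, also when $\varepsilon=0$. For $\varepsilon>0$,*
$$\|P'-P\|_1\le\min\{\eta+\sqrt{8\eta/\varepsilon},\,K\eta\},\qquad \max_{j,k}|P'_{jk}-P_{jk}|\le\eta/2.$$

*Proof.* Take Markov kernels that map $a$ to $a'$ and $b$ to $b'$ and move as little mass as possible. Applying them independently to the two coordinates of $P$ gives $\tilde P\in\Pi(a',b')$ with $\|\tilde P-P\|_1\le\eta$. Data processing gives $\Phi'(\tilde P)\le S_\varepsilon+2\eta$. By symmetry, $|S'_\varepsilon-S_\varepsilon|\le2\eta$, and the same argument applies at $\varepsilon=0$. Therefore $\varepsilon\,\mathrm{KL}(\tilde P\|P')\le4\eta$, and Pinsker's inequality gives the square-root bound.

That bound implies continuity in the marginals, so for the remaining claims we may assume they are positive. Then $P'_{jk}=P_{jk}e^{\phi_j-\psi_k}$ for some vectors $\phi,\psi$. Regard $P'-P$ as a flow from rows to columns, reversing the edges where it is negative. The potential $(\phi,\psi)$ strictly decreases along every edge that carries flow, so the flow is acyclic. Its sources have total mass $\eta/2$. It thus decomposes into simple paths of total weight $\eta/2$, each with fewer than $2K$ edges. ∎

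**Lemma 2 (Changing the similarities).** *Fix positive $a,b$, and suppose that $\sum Q_{jk}(\rho'_{jk}-\rho_{jk})^2\le\Xi^2$ for all $Q\in\Pi(a,b)$. The optimal value changes by at most $2\Xi$, also when $\varepsilon=0$. For $\varepsilon>0$,*
$$\|P'-P\|_1\le2\Xi/\varepsilon,\qquad |P'_{jk}-P_{jk}|\le2\Xi\sqrt{a_j}/\varepsilon.$$
*For activation similarities computed from $(u,v,w)$ and $(u',v',w')$, with $u=a$ and $v=b$, one may take*
$$\Xi^2=3\sum_j\frac{(u'_j-u_j)^2}{u_j}+3\sum_k\frac{(v'_k-v_k)^2}{v_k}+3\sum_{j,k}\frac{(w'_{jk}-w_{jk})^2}{u_j}.\tag{3}$$

*Proof.* The claim about values follows from $|\langle c'-c,Q\rangle|\le2\Xi$. Put $A=\sum(P'_{jk}-P_{jk})^2/(P'_{jk}+P_{jk})$. The inequality between logarithmic and arithmetic means, the Gibbs form and Cauchy–Schwarz give
$$2A\le\sum(P'_{jk}-P_{jk})\log\frac{P'_{jk}}{P_{jk}}=\frac2\varepsilon\langle\rho'-\rho,P'-P\rangle\le\frac2\varepsilon\,\Xi\sqrt{2A}.$$
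So $\sqrt{2A}\le2\Xi/\varepsilon$. Now use $\|P'-P\|_1\le\sqrt{2A}$ and $|P'_{jk}-P_{jk}|\le\sqrt{2a_jA}$.

For (3), write
$$\rho'_{jk}-\rho_{jk}=\rho'_{jk}\Big(1-\sqrt{\tfrac{u'_jv'_k}{u_jv_k}}\Big)+\frac{w'_{jk}-w_{jk}}{\sqrt{u_jv_k}}.$$
The square root in parentheses lies between $u'_j/u_j$ and $v'_k/v_k$. Hence the first term is at most $|u'_j-u_j|/u_j+|v'_k-v_k|/v_k$ in absolute value. Square, sum against $Q$, and use $Q_{jk}\le v_k$ for the last term. ∎

For fractions, we use the identity
$$\theta'_{I,J}-\theta_{I,J}=\frac1{a(I)}\sum_{j\in I}\sum_k\big(\mathbf 1_J(k)-\theta'_{I,J}\big)(P'_{jk}-P_{jk}).$$
Changing first the similarities and then the marginals, we obtain
$$|\theta'_{I,J}-\theta_{I,J}|\le\frac{\|P'-P\|_1}{a(I)},\qquad |T'_{jk}-T_{jk}|\le\frac{\eta}{a_j}+\frac{2\Xi}{\varepsilon\sqrt{a_j}}.\tag{4}$$

**Proof of Theorem 1.** Rescale so that $\sum u_j=\sum v_k=1$. Assumption 1 and $W_{jk}^2\le U_jV_k$ give
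$$\mathbb E(\hat u_j-u_j)^2\le Bu_j/N,\qquad \sum_k\mathbb E(\hat w_{jk}-w_{jk})^2\le Bu_j/N,$$
and similarly for $v$. Thus $\mathbb E\Xi\le3\sigma_B$, with $\Xi=0$ in decoder geometry. Since $\|\hat a-a\|_1\le2\|\hat u-u\|_1$, we also have $\mathbb E\eta\le4\sigma_B$.

The two lemmas now give the bounds for $S_\varepsilon$ and $D_0$, together with
$$\mathbb E\|\hat P-P\|_1\le6\sigma_B/\varepsilon+\min\{4\sigma_B+\sqrt{32\sigma_B/\varepsilon},\,4K\sigma_B\}.$$
This is at most $16\,\omega(\sigma_B)$ if $\sigma_B\le\varepsilon$. Otherwise $\omega(\sigma_B)\ge1$ and the claim is trivial. The bounds for fractions follow from (4).

Finally, $D_\varepsilon=S_\varepsilon-\varepsilon\{H(a)+H(b)-H(P)\}$, where $H$ is entropy. For $x,y\in[0,1]$, $\gamma=|x-y|$ and any $\gamma_0>0$,
$$|x\log x-y\log y|\le\gamma\log(e/\gamma)\le\gamma\log(1/\gamma_0)+\gamma_0.$$
With $\gamma_0=1/(K^2N)$, each of the three entropies changes by at most $\|\hat P-P\|_1\log(K^2N)+1/N$. Taking expectations and using $1/N\le\omega(\sigma_B)$ completes the proof. ∎

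## Appendix B. Lower Bounds (Section 3)

We call the latents of the first SAE *rows* and those of the second *columns*. Assume (1) throughout, with $C_0\ge1000$, and put $\beta=1/60$.

### B.1 Networks and Their Realization by SAEs

A *network* starts with a bipartite forest, its *backbone*, with edge weights $n_e\in\{1,2\}$. The total weight at each vertex is $1$, $2$ or $3$.

The network has $m$ *switches*. Switch $i$ has an entry column $y(i)$ and an exit row $x(i)$ in the same tree, and these $2m$ vertices are distinct. The switch adds:

- two rows $p_i^\pm$ and two columns $q_i^\pm$;
- two *cells*, the edges $(p_i^+,q_i^+)$ and $(p_i^-,q_i^-)$;
- four *links*, the edges $(p_i^\pm,y(i))$ and $(x(i),q_i^\pm)$.

We require at most $K$ rows, at most $K$ columns, and $K/16\le m\le K/4$. Define reference similarities
$$\rho^0=\begin{cases}4\beta+\frac\varepsilon2\log n_e&\text{on a backbone edge }e,\\ 4\beta&\text{on cells},\\ 3\beta&\text{on links},\\ 0&\text{on non-edges}.\end{cases}$$
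Each vertex has degree at most five, and its reference similarities sum to at most $18\beta+\frac\varepsilon2\log2\le1/3$.

**States.** A *state* is a nonnegative vector $z=(z_i^\pm)$ with sum $m$. The energy of a backbone vertex is its total weight, and
$$u(p_i^\pm)=\tfrac52+z_i^\pm,\qquad v(q_i^\pm)=\tfrac52+z_i^\mp.$$
Both SAEs have total energy $Z=\sum_en_e+6m$, and $3K/8\le Z\le3K$. Let $u^0,v^0$ be the energies at $z\equiv1/2$. In every state, set $w_{jk}=\rho^0_{jk}\sqrt{u^0_jv^0_k}$. The row and column sums of $w$ are at most one, so they never exceed the corresponding energies. Write
$$t_i=z_i^+-z_i^-,\qquad \bar t=\frac1m\sum_i|t_i|.$$

**Documents.** There are $2m$ document types $(i,\pm)$. Each represents the state that equals $m$ at that coordinate and zero elsewhere. The document has one position for each edge $(j,k)$, where only $j$ and $k$ fire, both with amplitude $\sqrt{w_{jk}}$. It also has one position for each latent, where that latent fires alone and supplies the rest of its energy. All documents have equal length, so averaging over positions only rescales the moments.

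Drawing type $(i,\pm)$ with probability $z_i^\pm/m$ produces state $z$. Let $\mathcal D_t$ be the distribution with $z_i^\pm=(1\pm t_i)/2$. Then $\{\mathcal D_t:\|t\|_\infty\le1/10\}$ is a regular family. The empirical moments correspond to the state $\hat z$ given by $m$ times the observed type frequencies.

**Decoders.** Give the rows unit vectors $d_j\in\mathbb R^{n-1}$ whose pairwise inner products are at most $1/300$ in absolute value. Random sign vectors achieve this with $n=O(\log K)$.

For a column $k$, let $\Sigma$ be the Gram matrix of its neighbors and put $\gamma=\Sigma^{-1}(\rho^0_{jk})_{j\sim k}$. Then $\|\gamma\|_1\le\frac13(1-\frac4{300})^{-1}<\frac12$. Take the decoder of $k$ to be $\sum_{j\sim k}\gamma_jd_j$, completed to a unit vector using the last coordinate. Its similarities equal $\rho^0$ on edges and are at most $1/600=\beta/10$ in absolute value elsewhere.

In activation geometry, $\|z-1/2\|_\infty\le1/20$ implies that the similarities on cells and links are within a factor $1\pm1/59$ of $\rho^0$. All other similarities equal $\rho^0$. For such states, both geometries therefore satisfy
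$$\rho=\rho^0\ \text{on backbone edges},\qquad |\rho-\rho^0|\le\beta/10\ \text{everywhere}.\tag{5}$$

### B.2 The Plan of a Network

For each tree, let $\Lambda$ be the sum of $|t_i|$ over its switches and let $\Delta$ be its diameter. A state is *admissible* if $\|z-1/2\|_\infty\le1/20$ and every tree satisfies
$$\Lambda\le\min\{1/2,\ 1/(600\varepsilon\Delta)\}.$$

For an admissible state, define a table $Q$ as follows.

- Both cells of switch $i$ receive $5/2+\min\{z_i^+,z_i^-\}$.
- One cell, say $(p,q)$, is left with row surplus $|t_i|$. The other, $(p',q')$, is left with column surplus $|t_i|$. Break ties arbitrarily. Put $|t_i|$ on each of the *active links* $(p,y(i))$ and $(x(i),q')$.
- Start each backbone edge at $n_e$. Along the path from $y(i)$ to $x(i)$, alternately subtract and add $|t_i|$, beginning and ending with a subtraction.

All other entries are zero. The table is nonnegative, and its marginals are $u$ and $v$.

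**Lemma 3 (The plan follows the network).** *For every admissible state, in either geometry,*
$$\|P-Q/Z\|_1\le\zeta:=\sqrt{2K}\,e^{-1/(150\varepsilon)}\le(KN)^{-5}.$$

*Proof.* Put $\Gamma=2\beta/\varepsilon=1/(30\varepsilon)\ge14$ and $G=2\rho/\varepsilon-4\Gamma$. By (5), $G=\log n_e$ on the backbone. It is within $\Gamma/10$ of $0$ on cells, of $-\Gamma$ on links, and of $-4\Gamma$ on non-edges.

The backbone, cells and active links form a forest. We can therefore choose $f,g$ so that $R_{jk}=\exp(f_j+g_k+G_{jk})$ equals $Q_{jk}$ on the backbone and cells, and equals $\max\{|t_i|,e^{-\Gamma}\}$ on the active links of switch $i$. Set the potential of one backbone vertex in each tree to zero.

*Backbone potentials.* On a backbone edge $e=(j,k)$,
$$|f_j+g_k|=|\log(Q_e/n_e)|\le2\Lambda.$$
Hence every backbone potential has absolute value at most $2\Lambda\Delta\le\Gamma/10$.

*Switch potentials.* For the cell $(p,q)$ with row surplus, the active link has $\log R\in[-\Gamma,0]$. This gives $f_p\in[-\Gamma/5,\,6\Gamma/5]$. The cell equation then gives
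$$g_q\le\log4+\Gamma/5+\Gamma/10\le2\Gamma/5.$$
Symmetrically, $g_{q'}\le6\Gamma/5$ and $f_{p'}\le2\Gamma/5$.

*Unused pairs.* On the inactive links $(x(i),q)$ and $(p',y(i))$,
$$\log R\le\Gamma/10+2\Gamma/5-9\Gamma/10=-2\Gamma/5.$$
On non-edges, $\log R\le12\Gamma/5-39\Gamma/10=-3\Gamma/2$. Thus $0\le R-Q\le e^{-2\Gamma/5}$ entrywise.

*Comparison with the plan.* The matrix $\log(R/(ZP))$ is a row function plus a column function, and $Q/Z$ has the same marginals as $P$. Therefore
$$\mathrm{KL}(Q/Z\,\|\,P)\le\sum\frac QZ\log\frac R{ZP}=\sum P\log\frac R{ZP}\le\frac1Z\sum(R-Q)\le Ke^{-2\Gamma/5}.$$
The last step uses that there are at most $Z$ rows and at most $K$ columns. Pinsker's inequality and (1) finish the proof. ∎

### B.3 Two Nearly Indistinguishable Priors

**Lemma 4 (Matching moments).** *For each integer $\ell\ge1$, there are symmetric random variables $\xi_0,\xi_1$ with the same first $\ell$ moments such that*
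$$|\xi_\nu|\le6\ell,\qquad \mathbb E\xi_\nu^2=1,\qquad \mathbb E|\xi_1|-\mathbb E|\xi_0|\ge1/4.$$

*Proof.* Suppose a polynomial $p$ of degree at most $\ell$ has uniform distance less than $1/8$ from $y^{-1/2}$ on $[1,36\ell^2]$. Then $\|p\|_\infty\le9/8$. Also $p(1)-p(4)>1/4$, so $\|p'\|_\infty>1/12$. Markov's inequality for polynomials gives
$$\|p'\|_\infty\le\frac{2\ell^2\|p\|_\infty}{36\ell^2-1}\le\frac9{140}<\frac1{12},$$
a contradiction.

By Hahn–Banach, there is a signed measure of total variation one that annihilates these polynomials and integrates $y^{-1/2}$ to at least $1/8$. Twice its positive and negative parts are probability measures $\mu_1$ and $\mu_0$.

Draw $y\sim\mu_\nu$. With probability $1/y$, let $\xi_\nu=\pm\sqrt y$ with a fair sign, and otherwise let $\xi_\nu=0$. Then $\mathbb E\xi_\nu^{2r}=\int y^{r-1}d\mu_\nu$ for $r\ge1$, and $\mathbb E|\xi_\nu|=\int y^{-1/2}d\mu_\nu$. ∎

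Set $\ell=\lceil\log_2(100K)\rceil$ and $\delta_0=\frac1{80}\sqrt{K/(\ell N)}$, so that $\delta_0\asymp\tau$.

**Lemma 5 (Testing reduction).** *Suppose every tree has exactly $L\ge6\ell^2$ switches, and $0<\delta\le\min\{\delta_0,1/(60\ell)\}$. There are sets $\mathcal G_0,\mathcal G_1\subset[-1/10,1/10]^m$ such that:*

1. *on both sets, $\Lambda\le2L\delta$ for every tree;*
2. *the values of $\bar t$ on $\mathcal G_1$ exceed those on $\mathcal G_0$ by at least $\delta/8$;*
3. *if the values of a real quantity on $\mathcal G_1$ exceed those on $\mathcal G_0$ by at least $2r$, then error $r$ is unavoidable for it.*

*Proof.* Under prior $\nu$, let the $t_i$ be independent copies of $\delta\xi_\nu$. Let $\mathcal G_\nu$ consist of the $t\in[-1/10,1/10]^m$ that satisfy item 1 and $|\bar t-\delta\,\mathbb E|\xi_\nu||\le\delta/16$. Item 2 follows from Lemma 4.

By Bernstein's inequality, a given tree violates item 1 with probability at most $e^{-L/(6\ell)}\le1/(100K)$. By Chebyshev's inequality, the condition on $\bar t$ fails with probability at most $256/m\le1/100$. So $\mathcal G_\nu$ has prior probability at least $0.98$.

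The switch indices of the documents are uniform for every $t$. Condition on them, and suppose switch $i$ occurs $n_i$ times. Its signs $s_1,\dots,s_{n_i}$ have density
$$\sum_{A\subseteq\{1,\dots,n_i\}}\mathbb E\big[t_i^{|A|}\big]\prod_{r\in A}s_r$$
with respect to fair signs. The products are orthonormal, and terms with $|A|\le\ell$ agree under the two priors. The total variation distance for this switch is therefore at most
$$\Big(\sum_{r>\ell}\binom{n_i}r(6\ell\delta)^{2r}\Big)^{1/2}.$$

We have $\mathbb E\binom{n_i}r\le(N/m)^r/r!$ and $(6\ell\delta)^2N/m\le0.09\,\ell$. The expectation of term $r$ is thus at most $(0.09\,e\ell/r)^r\le4^{-r}$. Signs of different switches are conditionally independent. By Jensen's inequality and a sum over switches, the two laws of the sample are within total variation $m2^{-\ell}\le1/100$.

Threshold any estimator midway between the two sets of values. The two error probabilities of the resulting test sum to at least $0.99$, of which at most $0.04$ comes from outside the sets $\mathcal G_\nu$. On these sets, a wrong decision entails estimation error at least $r$. Since $(0.99-0.04)/2>0.4$, item 3 follows. ∎

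### B.4 Proofs for Section 3

**The path network.** Fix an even $L\le K/4$, and take $M=\lfloor K/(4L)\rfloor$ copies of the path
$$y_1,\,x_1,\,y_2,\,x_2,\,\dots,\,y_{2L},\,x_{2L}.$$
Edges $(x_l,y_l)$ have weight two and edges $(x_l,y_{l+1})$ have weight one. In each copy, switch $i\in\{1,\dots,L\}$ enters at $y_i$ and exits at $x_{i+L}$. Each copy has $4L$ rows and $4L$ columns. Moreover, $m=ML\in[K/8,K/4]$ and $Z=M(12L-1)$.

In the table $Q$, switch $i$ subtracts $|t_i|$ from $L+1$ edges of weight two. It adds $|t_i|$ to $L$ consecutive edges of weight one.

Let $I$ contain all $x_l$ with $l$ odd, and let $J$ contain all $y_l$ with $l$ even. Then $a(I)=3ML/Z\ge1/4$ in every state. The edges in $I\times J$ are the $(x_l,y_{l+1})$ with $l$ odd, and each switch increases exactly $L/2$ of them. By Lemma 3, every admissible state satisfies
$$\Big|\theta_{I,J}-\frac13-\frac L6\,\bar t\Big|\le4\zeta.\tag{6}$$

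For the cost, consider an admissible $\mathcal D_t$ and compare it with $t=0$. Switch $i$ changes the backbone part of $\langle\rho,Q\rangle$ by
$$-|t_i|\Big(4\beta+(L+1)\frac\varepsilon2\log2\Big).$$
Its cells and links change $\langle\rho,Q\rangle$ by $O(|t_i|)$. Hence, for a constant $D_*$ independent of $t$,
$$D_\varepsilon=D_*+\frac mZ\,\varepsilon L(\log2)\,\bar t+O(\bar t+\zeta),\qquad \frac mZ\ge\frac1{12}.\tag{7}$$

For $0<\delta\le\sigma$, let $L(\delta)$ be the largest even integer not exceeding
$$\min\{K/4,\ (4800\,\varepsilon\delta)^{-1/2}\}.$$
Condition (2) gives $\delta\le\varepsilon/\sqrt{C_0}$. So $\varepsilon L(\delta)$ exceeds any prescribed constant once $C_0$ is large, and $L(\delta)\,\delta\asymp\omega(\delta)$. With $L=L(\delta)$ and $\Delta<4L$, we also have
$$2L\delta\le\frac1{2400\,\varepsilon L}\le\min\Big\{\frac12,\ \frac1{600\,\varepsilon\Delta}\Big\}.\tag{8}$$

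**Proof of Theorem 2.** Take $\delta=\delta_0$ and $L=L(\delta_0)$. By (2), $\delta_0\le\varepsilon/(\sqrt{C_0}\log^2K)$. Together with (1), this gives $L\ge6\ell^2$ and $\delta_0\le1/(60\ell)$ for large $C_0$. Lemma 5 applies, and (8) shows that all states in $\mathcal G_0\cup\mathcal G_1$ are admissible.

By (6), the values of $\theta_{I,J}$ on the two sets are separated by at least
$$L\delta_0/48-8\zeta\gtrsim\omega(\tau).$$
An estimator of $P$ yields an estimator of $\theta_{I,J}$ with at most four times its $\ell_1$ error, so the bound for $P$ follows.

On both sets, $\bar t\le2\delta_0$. By (7), the values of $D_\varepsilon$ are separated by at least
$$\frac{\log2}{96}\,\varepsilon L\delta_0-O(\delta_0+\zeta)\gtrsim\varepsilon\,\omega(\tau),$$
because $\varepsilon L$ is large. Item 3 of Lemma 5 completes the proof. ∎

**The tree network.** Let $h$ be the largest odd integer with $m=2^h\le K/4$, so that $m>K/16$. Join a row $x_*$ to a column $y_*$, and make each the root of a complete binary tree of depth $h$. All edge weights are one.

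The leaves below $x_*$ are columns and serve as entries. The leaves below $y_*$ are rows and serve as exits. Pair them arbitrarily into $m$ switches. Each SAE then has $4m-1$ latents.

The diameter is $2h+1$. By (1), admissibility reduces to $\|z-1/2\|_\infty\le1/20$ and $m\bar t\le1/2$. On every path from an entry to an exit, $(x_*,y_*)$ is edge number $h+1$. This number is even, so every switch increases that entry of $Q$. Since $x_*$ has energy three, admissible states satisfy
$$\Big|T_{x_*y_*}-\frac{1+m\bar t}3\Big|\le K\zeta.\tag{9}$$

**Proof of Theorem 3.** Apply Lemma 5 with $L=m$ and $\delta=\min\{\delta_0,1/K\}$. Its hypotheses hold for large $K$. On both sets, $m\bar t\le2m\delta\le1/2$, so their states are admissible. By (9), the values of $T_{x_*y_*}$ are separated by at least
$$m\delta/24-2K\zeta\gtrsim\min\{1,K\tau\}.$$
Item 3 of Lemma 5 completes the proof. ∎

**Remark (Other sampling models).** From each document, select one position with probability proportional to its squared amplitude, and set its nonzero activations to one. The normalizing constant $2Z-\sum w_{jk}$ is the same for all documents, so the plan is unchanged. Theorems 2 and 3 thus hold for one-token documents with binary activations and $B\le2$.

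A document also yields one draw from $a$, or one from $b$, by selecting a latent in proportion to its energy. With $2N$ in place of $N$, the decoder versions of both theorems therefore apply to classical two-sample entropic transport with a known squared Euclidean cost.

## Appendix C. Plug-in Inference (Section 4)

Both parts use the distribution $\mathcal D_0$. Write $\varsigma=\sqrt{m/N}\asymp\sigma$. Each empirical imbalance $\hat t_i$ is a sum of $N$ independent centered terms bounded by $\varsigma^2$, and
$$\mathbb E\hat t_i^2=\varsigma^2,\qquad \mathbb E\hat t_i^4\le3\varsigma^4+\varsigma^6.$$
Replacing one document changes $\bar t(\hat z)$ by at most $2/N$. The Efron–Stein inequality gives
$$\mathrm{Var}\,\bar t(\hat z)\le2/N=2\varsigma^2/m.\tag{10}$$

**Proof of Theorem 4(a).** Use the path network with $L=L(\sigma)\ge1/\varepsilon\ge\log K$. Chernoff's bound and (2) give $\|\hat z-1/2\|_\infty\le1/20$ with probability at least $1-C/K$.

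Within one path, $\Lambda$ is the maximum of $\sum_i\chi_i\hat t_i$ over $2^L$ sign vectors $\chi$. Each such sum has variance at most $L\sigma^2/4$ and independent centered terms bounded by $\sigma^2/4$. By Bernstein's inequality, it exceeds $2L\sigma$ with probability at most $e^{-4L}$. A union bound and (8) show that $\hat z$ is admissible with probability at least $1-C/K$.

Hölder's inequality gives
$$\mathbb E|\hat t_i|\ge(\mathbb E\hat t_i^2)^{3/2}(\mathbb E\hat t_i^4)^{-1/2}\ge\varsigma/2.$$
By (10), $\bar t(\hat z)\ge\varsigma/4$ with probability at least $1-32/m$. Applying (6) to the population and to $\hat z$ gives
$$\hat\theta_{I,J}-\theta_{I,J}\ge L\varsigma/24-8\zeta\gtrsim\omega(\sigma).\qquad∎$$

**Proof of Theorem 4(b).** Use the tree network and write $T=T_{x_*y_*}$. Here $m\to\infty$ and $m\varsigma\asymp K^{3/2}/\sqrt N\to0$. Let $z^*$ be the bootstrap state and $\mathbb E^*$ the conditional expectation given the sample. Since
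$$\mathbb E\|\hat z-1/2\|_1\le2m\varsigma,\qquad \mathbb E^*\|z^*-\hat z\|_1\le2m\varsigma,$$
both states are admissible with probability tending to one.

The central limit theorem and bounded second moments give $\mathbb E|\hat t_i|/\varsigma\to\sqrt{2/\pi}$. By (9) and (10),
$$\hat T-T=\big(\sqrt{2/\pi}+o_p(1)\big)\,m\varsigma/3,\qquad \sqrt{2/\pi}>0.79.\tag{11}$$

*The Wald interval.* The estimated influence of a document $X$ is the derivative of $T$ at $s=0$ along the states $\hat z+s(m\mathbf 1_X-\hat z)$. This direction has $\ell_1$ norm at most $2m$, and it leaves $w$ unchanged. After normalizing the energies by $Z\ge6m$, we have $\eta\le s$ and, by (3),
$$\Xi^2\le\frac{6(2ms)^2}{(5/2)Z}\le Ks^2.$$
Since $a_{x_*}\ge1/K$, (4) bounds every influence value by $K+2K/\varepsilon$. The half-width of the interval is therefore $O(K/(\varepsilon\sqrt N))$. This is $o(m\varsigma)$ because $\varepsilon\sqrt K\to\infty$. By (11), the interval misses $T$ with probability tending to one.

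*The bootstrap interval.* When $\hat z$ is admissible, $t_i^*$ has conditional mean $\hat t_i$ and conditional variance at most $\varsigma^2(\hat z_i^++\hat z_i^-)\le1.1\varsigma^2$. Jensen's inequality gives
$$\bar t(\hat z)\le\mathbb E^*\bar t(z^*)\le\frac1m\sum_i\sqrt{\hat t_i^2+1.1\varsigma^2}.$$
The right side has mean at most $\sqrt{2.1}\,\varsigma$. The argument for (10) bounds its variance, and also the conditional variance of $\bar t(z^*)$, by $2/N=o(\varsigma^2)$. Since $\sqrt{2.1}-\sqrt{2/\pi}<0.66$, equation (9) implies that the conditional probability of
$$|\hat T^*-\hat T|\le0.7\,m\varsigma/3$$
tends to one in probability. Thus $q^*\le0.7\,m\varsigma/3$ with probability tending to one. By (11), this interval also misses $T$ with probability tending to one. ∎
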